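\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumitem}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\left\lvert{#1}\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[The least stabilizing switching rate under a fast clock]{The least switching rate for input-to-state stability of typical planar linear systems under a fast clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finitely many unstable planar linear systems, switched in open loop at multiples of a clock period $h$ along a connected symmetric digraph with self-loops. Suppose that some subsystem contracts area, and that at every nonzero state some subsystem turns the state in one fixed sense. For Lebesgue almost every such family we prove that, as $h\to0$ along a fixed geometric sequence, the least number of switches per unit time needed for input-to-state stability is $(R+o(1))/\ln(1/h)$. The constant $R$ is the value of an explicit linear program in the eigenvalues. For an area-contracting saddle paired with a more unstable focus, it is the unstable eigenvalue of the saddle, as in the data-rate theorem, although nothing is measured. The lower bound holds for all switching signals, and periodic signals attain it asymptotically. In terms of weighted digraphs, the weight of a switch is $\ln h$.
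\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

A switched system consists of a family of subsystems together with a signal that decides which of them acts at each time. Kundu and Chatterjee \cite{KC} put weights on the digraph of admissible switches, and show that repeating a closed walk of negative total weight yields input-to-state stability (ISS). Their edge weights come from comparing Lyapunov-like functions, and have a nonnegative sum around every closed walk. Switching is therefore never rewarded and, as they point out, the test needs an ISS subsystem. The same is true of average dwell time conditions \cite{HM}.

When every subsystem is unstable, stability has to come from the switches themselves. This article asks how much one switch is worth. If the switching instants are arbitrary real numbers, there may be no finite answer: a few switches can carry the unstable direction of a saddle exactly onto its stable direction, and so undo an arbitrarily long period of growth. Under a clock of period $h$ such exact alignment is exceptional. For typical planar linear families that can rotate the state, we show that one switch is worth a factor $h^{1+o(1)}$. The result has two halves.
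\begin{itemize}[label=$\circ$,leftmargin=*]
\item Outside a set of parameters of measure $O(h^{c})$, no walk of any length gains more than a factor $h^{1+\varepsilon}$ per switch, up to an error $\varepsilon$ in the growth rate.
\item Outside a set of the same size, there are walks that gain a factor $h^{1-\varepsilon}$ per switch.
\end{itemize}
Together they determine the least stabilizing switching rate to leading order, and also the limiting trade-off between switching rate and growth rate.

The closest earlier work concerns products of a hyperbolic and an elliptic matrix in $SL(2,\R)$. Bochi and Fayad \cite[Problem 5.6]{BF} asked whether all products with a small frequency of elliptic factors can grow exponentially. For almost every pair, Fayad and Krikorian \cite{FK} proved growth for products of length $n$ with fewer than $n^{a}$ elliptic factors, $a<1/2$, and Avila and Roblin \cite{AR} reached $o(n/(\log n\log\log n))$ factors. Bochi and Morris \cite{BM} related the question to discontinuities of the lower spectral radius, and Morris \cite{Mo} treated a rank-one analogue. Exchanging expanding and contracting directions is the basic mechanism in \cite{BF,BM}. These papers do not give the value of a critical frequency, which is our subject.

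Our formula resembles the data-rate theorem \cite{NE,TM}, with each switching instant carrying $\ln(1/h)$ nats. Here, however, there is no feedback. The information carried by the signal concerns the plant rather than its state.

Section \ref{s:probstate} sets up the problem and \S\ref{s:mainres} states the results. An example is worked out in \S\ref{s:numex}, and \S\ref{s:concln} lists what remains open. All proofs are in \S\ref{s:proofs}.

{\bf Notation}: $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm, and $\rho$ is the spectral radius. We put $x\wedge y=x_1y_2-x_2y_1$ and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The letters $C,c$ denote positive constants that are independent of $h$ and may change from line to line. We write $a\asymp b$ if $cb\leq a\leq Cb$.

\section{Problem Statement}
\label{s:probstate}

\subsection{The switched system}
Let $\P=\{1,\dots,N\}$ with $N\geq2$. A \emph{family} is a tuple $(M_i)_{i\in\P}$ of real $2\times2$ matrices, and ``almost every family'' refers to Lebesgue measure on $\R^{4N}$. Sampling with period $h\in(0,1)$ gives
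\begin{equation}
\label{e:swsys}
x(t+1)=A_{\sigma(t)}x(t)+E_{\sigma(t)}v(t),\qquad A_i=e^{hM_i},\quad t\in\N_0 ,
\end{equation}
where $\sigma:\N_0\to\P$ is the switching signal, $v$ is the input, and the matrices $E_i$ are arbitrary.

The system is \emph{ISS} under $\sigma$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all solutions satisfy $\norm{x(t)}\leq\beta(\norm{x(0)},t)+\gamma(\sup_s\norm{v(s)})$. We use two standard facts. ISS forces $A_{\sigma(t-1)}\cdots A_{\sigma(0)}\to0$. A periodic signal gives ISS if and only if the product over one period has spectral radius less than one.

To each subsystem we attach three numbers:
\[
\alpha_i=\text{the spectral abscissa of }M_i,\qquad \tau_i=\tfrac12\operatorname{tr}M_i,\qquad \lambda_i=\alpha_i-\tau_i\geq0 .
\]
Thus $\lambda_i>0$ exactly when $M_i$ has distinct real eigenvalues.

\begin{defn}
A family is \emph{rotating} if $\max_i\,(x\wedge M_ix)>0$ for all $x\neq0$, or if $\min_i\,(x\wedge M_ix)<0$ for all $x\neq0$.
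\end{defn}

This is an open condition. It holds, for instance, whenever some $M_i$ has non-real eigenvalues.

\subsection{The underlying weighted digraph}
The admissible switches form a digraph $G$ with vertex set $\P$. An admissible signal is an infinite walk on $G$.

\begin{assump}
\label{a:graph}
The digraph $G$ is connected, has a self-loop at every vertex, and contains $(j,i)$ whenever it contains $(i,j)$.
\end{assump}

We record a finite walk by its word of vertices $w=w_1\dots w_n$. For any word, admissible or not, put
\[
A_w=A_{w_n}\cdots A_{w_1},\qquad T(w)=hn,\qquad \alpha(w)=h\sum_s\alpha_{w_s},\qquad \tau(w)=h\sum_s\tau_{w_s}.
\]
Thus $T(w)$ is the duration, and $\alpha(w)$ is the total weight when vertex $i$ has weight $\ln\rho(A_i)$. Let $k(w)$ be the number of switches in $w$. Let $k^\circ(w)\leq k(w)+1$ be the number of switches per period when $w$ is repeated. The matrix $B_w=e^{-\tau(w)}A_w$ has determinant one, so
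\begin{equation}
\label{e:det}
\ln\rho(A_w)\geq\tau(w).
\end{equation}

Let $N_\sigma(t)$ count the switches of $\sigma$ up to step $t$. The \emph{least stabilizing switching rate} is
\[
\nu(h)=\inf\Bigl\{\liminf_{t\to\infty}\frac{N_\sigma(t)}{ht}\ :\ \sigma\text{ is admissible and \eqref{e:swsys} is ISS}\Bigr\},
\]
with $\inf\emptyset=+\infty$. For $I>0$, the \emph{best growth rate with budget $I$} is
\[
\chi(h,I)=\inf_\sigma\ \liminf_{t\to\infty}\frac{1}{ht}\ln\norm{A_{\sigma(t-1)}\cdots A_{\sigma(0)}},
\]
where $\sigma$ ranges over the admissible signals with $\limsup_t N_\sigma(t)/(ht)\leq I/\ln(1/h)$.

\section{Main Result}
\label{s:mainres}

Fix a digraph satisfying Assumption \ref{a:graph}. Fix also a sequence $h_n\in(0,1)$ such that $\sum_nh_n^c<\infty$ for every $c>0$, for example $h_n=2^{-n}$. The null sets below may depend on this sequence. Let $\Delta$ be the set of probability vectors on $\P$.

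\begin{thm}
\label{t:rate}
The following holds for almost every planar family with $\alpha_i>0$ for all $i$ and $\tau_i<0$ for some $i$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the family is rotating, then
\[
\lim_{n\to\infty}\nu(h_n)\ln\frac1{h_n}=R:=\min\{\,p\cdot\alpha\ :\ p\in\Delta,\ p\cdot\tau\leq0\,\}.
\]
The limit is the same if only periodic signals are admitted.
\item If the family is not rotating, then $\inf_{0<h<1}\nu(h)>0$.
\end{enumerate}
\end{thm}

Up to a null set, the sign conditions exclude only trivial cases. If some $\alpha_i<0$, a constant signal gives ISS. If all $\tau_i\geq0$, no signal does, by \eqref{e:det}.

\begin{thm}
\label{t:trade}
For almost every rotating planar family and every $I>0$,
\[
\lim_{n\to\infty}\chi(h_n,I)=\min_{p\in\Delta}\ \max\{\,p\cdot\alpha-I,\ p\cdot\tau\,\}.
\]
The limit is the same if only periodic signals are admitted.
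\end{thm}

So each unit of budget lowers the growth rate by one unit, until the determinant bound \eqref{e:det} intervenes. Both theorems rest on two estimates at a fixed clock period.

\begin{prop}
\label{p:lower}
Let $(M_i)$ be any planar family, $\Theta$ a compact interval and $\varepsilon>0$. There are $C,c>0$ with the following property. For each $h\in(0,1)$, and all $\theta\in\Theta$ outside a set of measure at most $Ch^c$, the family $(M_i+\theta J)$ satisfies
\begin{equation}
\label{e:lower}
\ln\rho(A_w)\geq\alpha(w)-\varepsilon T(w)+(1+\varepsilon)\,k^\circ(w)\ln h\qquad\text{for every nonempty word }w .
\end{equation}
\end{prop}

\begin{prop}
\label{p:upper}
Let Assumption \ref{a:graph} hold. Consider a rotating planar family in which no two subsystems share a real eigenvector, and an index $i$ with $\lambda_i>0$. Rescale the traceless part of $M_i$ so that $\lambda_i=\lambda$ ranges over a compact interval $\Theta\subset(0,\infty)$. For every $\varepsilon>0$ there are $C,c>0$ with the following property. For each $h\in(0,1)$, and all $\lambda\in\Theta$ outside a set of measure at most $Ch^c$, there is a walk $w$ from $i$ to a neighbour of $i$ such that
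\begin{equation}
\label{e:upper}
\norm{A_w}\leq Ce^{\tau_iT(w)},\qquad (k(w)+1)\ln\frac1h\leq(1+\varepsilon)\lambda T(w)\leq C\ln\frac1h .
\end{equation}
\end{prop}

\begin{rem}
Inequality \eqref{e:lower} is a converse to the contractivity test of \cite{KC}. A closed walk can be stabilizing only if its total weight is negative when vertex $i$ has weight $h(\alpha_i-\varepsilon)$ and each switch has weight $(1+\varepsilon)\ln h$. Theorem \ref{t:trade} shows that the coefficient of $\ln h$ is asymptotically sharp.
\end{rem}

\begin{rem}
Counting suggests the answer. There are roughly $h^{-k}$ ways to place $k$ switches, and a given product should fall short of its nominal size by a factor $\eta$ with probability about $\eta$. But all factors of a product depend on the same few parameters, and a long word can reuse a coincidence or nest coincidences inside one another. The proof of Proposition \ref{p:lower} handles these one scale at a time.
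\end{rem}

\begin{rem}
For periodic signals the lower bound also applies to nonlinear subsystems $x\mapsto f_i(x,v)$ that are $C^1$, fix the origin when $v=0$, and have Jacobian $e^{hM_i}$ there. Indeed, ISS under repetition of $w$ forces $\rho(A_w)\leq1$. Then \eqref{e:det} and \eqref{e:lower} give $k^\circ(w)\ln(1/h)/T(w)\geq(R-\varepsilon)/(1+\varepsilon)$.
\end{rem}

\subsection{Construction of a stabilizing closed walk}
The walk in Proposition \ref{p:upper} first lets subsystem $i$ run. It then turns the dominant eigendirection towards the other one, and lets subsystem $i$ run for the same time again. During this second run the alignment error grows, and short visits to a neighbouring subsystem reset it. Each visit costs two switches. Rounding the ideal instants to the clock would leave an error of order $h$. Choosing the two instants jointly leaves an error $h^{2-\delta}$, for most plants. These signals need precise knowledge of the plant, and we claim no bound on their ISS gains that is uniform in $h$.

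\section{Numerical Example}
\label{s:numex}

Let $M_1=\operatorname{diag}(1,-3)$ and $M_2=\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$ with $a,b>0$, and allow all switches. The family is rotating, with $\alpha=(1,a)$ and $\tau=(-1,a)$. The linear program gives
\[
R=\min\Bigl\{1,\frac{2a}{1+a}\Bigr\}.
\]
For $a\geq1$ this is the unstable eigenvalue of the saddle. For $a<1$ it pays to spend a fraction $1/(1+a)$ of the time in the focus. Theorem \ref{t:rate} applies to almost every nearby family, with a nearby value of $R$.

Compare the obvious design, which runs subsystem 1 for time $t$ and subsystem 2 for time $s$. Its product has trace $e^{as}\cos(bs)(e^t+e^{-3t})$ and determinant $e^{2as-2t}$. If $s$ is the multiple of $h$ nearest to $\pi/(2b)$, then $\abs{\cos(bs)}\leq bh/2$. For small $h$ this guarantees stability with $t=\ln(1/h)-O(1)$. The switching rate is $(2+o(1))/\ln(1/h)$, and for $a\geq1$ this constant is $2R$.

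The example also shows that ``almost every'' cannot be dropped. If $b=\pi/2$ and $h=2^{-n}$, then $s=1$ makes the trace vanish. Every multiple $t>a$ of $h$ is then stabilizing, so $\nu(h)=0$.

\section{Conclusion}
\label{s:concln}

For almost every rotating planar family, stabilization by infrequent clocked switching is governed by the spectral abscissas, the traces, and a weight $\ln h$ on each switch. The resulting law is the same on all digraphs satisfying Assumption \ref{a:graph}.

Two extensions are not proved here. The lower bound holds on every digraph, but our matching construction uses two-way edges. In higher dimension we have no substitute for Lemma \ref{l:cover}, which relies on the monotone motion of directions in the plane.

\section{Proofs}
\label{s:proofs}

The proof of Proposition \ref{p:lower} excludes parameters scale by scale, in the tradition of \cite{FS,Yo}. Its use of a negative moment of order just below one recalls \cite{AM}. The monotonicity in Lemma \ref{l:cover} is that of the classical Pr\"ufer angle. The variance estimate in \S\ref{ss:upper} is of a standard kind in the metric theory of uniform distribution. Both propositions need only be proved for small $h$, since $C$ may be enlarged.

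\subsection{Profiles and peaks}
For a real sequence $y=(y_0,\dots,y_m)$ define
\[
D(y)=y_0+y_m-2\min y,\qquad \hat y_p=\max\Bigl\{\min_{q\leq p}y_q,\ \min_{q\geq p}y_q\Bigr\}.
\]
We call $y_p-\hat y_p\geq0$ the \emph{excess} at $p$. Let $r>0$.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item The sequence is \emph{$r$-flat} if every excess is less than $r$.
\item It is an \emph{$r$-peak} if $y_0,y_m\leq\max y-r$, while $y_p>\max y-r$ for $0<p<m$.
\end{itemize}
Every proper initial or final segment of an $r$-peak is $r$-flat, and attains its minimum at the end that it shares with the peak. When we cut a sequence, adjacent pieces share the cut point, and a piece may be a single point.

\begin{lem}
\label{l:cut}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $y$ is cut into pieces, the sum of $D$ over the pieces is at most $D(y)$ plus twice the sum of the excesses at the cut points.
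\item Let $0<r<r'$. An $r'$-flat sequence $y$ can be cut into $r$-flat pieces $g_0,\dots,g_l$ separated by $l\geq0$ $r$-peaks, in such a way that
\[
\sum_jD(g_j)\leq D(y)+4l(r'-r).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The sequence $\hat y$ is nonincreasing up to a minimum point of $y$ and nondecreasing afterwards. On its segments $D$ therefore equals the total variation, and is additive. Also $D(\hat y)=D(y)$. Since $y\geq\hat y$, the value of $D$ on a segment of $y$ exceeds its value on the same segment of $\hat y$ by at most the excesses at the two ends. The excesses at $0$ and $m$ vanish. Summing over the pieces proves (i).

(ii) If $y$ is not $r$-flat, let $p'$ be the first index for which $y|_{[0,p']}$ is not $r$-flat. Then there are $q<s<p'$ with $y_q,y_{p'}\leq y_s-r$. Choose $s$ to maximize $y$ on $[q,p']$, and let $p$ be the last index before $s$ with $y_p\leq y_s-r$. By minimality of $p'$, the segment $y|_{[p,p']}$ is an $r$-peak and $y|_{[0,p]}$ is $r$-flat. Repeat this with $y|_{[p',m]}$.

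Consider any of the resulting peaks $[p,p']$, with top $s$. Suppose that the excess of the whole sequence $y$ at $p$ is at least $r'-r$. Then there are $q\leq p\leq q'$ with
\[
y_q,\,y_{q'}\leq y_p-(r'-r)\leq y_s-r'.
\]
As $y\geq y_p$ on $[p,s]$, we have $q'>s$. So the excess at $s$ is at least $r'$, a contradiction. The same argument applies at $p'$. Now use (i) and $D\geq0$.
\end{proof}

For the rest of this subsection and the next, the family is $(M_i+\theta J)$ with $\theta\in\Theta$. Put
\[
L=1+2\max_{i,\theta}\norm{M_i-\tau_i\,\mathrm{Id}+\theta J}.
\]
A \emph{block} is a word of $n_0=\lceil1/h\rceil$ letters. Its duration lies in $[1,2]$. A \emph{block word} $w$ is a concatenation of $m(w)\geq0$ blocks. A \emph{profile of $w$ at $\theta$} is a sequence
\[
y_p=\ln\norm{B_{w_1\dots w_{pn_0}}(\theta)\,x},\qquad 0\leq p\leq m(w),
\]
for some $x\neq0$. A segment of a profile is a profile of the corresponding subword. Within a block, the logarithm of the norm changes by at most $L$. In particular, both ends of a profile that is an $r$-peak lie above $\max y-r-L$.

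\begin{lem}
\label{l:cover}
For every block word $w$ and every $r>0$, the set of $\theta\in\Theta$ at which some profile of $w$ is an $r$-peak can be covered by $Cm(w)^2$ intervals of length $e^{-2r}$.
\end{lem}

\begin{proof}
Let the top of the peak be at $s$, where $0<s<m=m(w)$. Write $B_w=VU$, with $U$ the product over the first $s$ blocks. There is a unit vector $z$ with $\norm{U^{-1}z}\leq e^{-r}$ and $\norm{Vz}\leq e^{-r}$. Hence $\norm U,\norm{V^{-1}}\geq e^r$, and there are standard basis vectors $u,u'$ with $\norm{Uu},\norm{V^{-1}u'}\geq e^r/\sqrt2$. Since $\det U=1$,
\[
\abs{\sin\angle(Uu,z)}=\frac{\abs{u\wedge U^{-1}z}}{\norm{Uu}}\leq\sqrt2\,e^{-2r}.
\]
The same bound holds for $V^{-1}u'$. Therefore
\[
\psi(\theta)=\arg\bigl(U(\theta)u\bigr)-\arg\bigl(V(\theta)^{-1}u'\bigr)
\]
lies within $5e^{-2r}$ of $\pi\Z$.

Now fix $s,u,u'$, for which there are at most $4m$ choices. The two vectors in the definition of $\psi$ are values, at the same time $t_s\geq1$, of solutions of
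\[
\dot x=(M_i-\tau_i\,\mathrm{Id}+\theta J)x,
\]
where $i$ follows $w$. One solution starts from $u$ and the other ends at $u'$. Choose the arguments continuously along these solutions. Angular speeds are bounded, so $\abs\psi\leq Cm$ on $\Theta$.

The coefficient matrix is traceless, so $\frac{d}{dt}(x\wedge\partial_\theta x)=x\wedge Jx=\norm x^2$. For the solution starting from $u$ this gives
\[
\partial_\theta\arg(Uu)=\int_0^{t_s}\frac{\norm{x(t)}^2}{\norm{x(t_s)}^2}\,dt\geq e^{-2L}.
\]
For the solution ending at $u'$ it gives $\partial_\theta\arg(V^{-1}u')\leq0$. Thus $\psi'\geq e^{-2L}$. It follows that $\psi$ comes within $5e^{-2r}$ of at most $Cm$ multiples of $\pi$, each time on an interval of length at most $Ce^{-2r}$.
\end{proof}

\subsection{Proof of Proposition \ref{p:lower}}
Fix $\delta\in(0,1/2)$, to be chosen at the end. Constants may depend on $\delta$. After splitting $\Theta$ into finitely many intervals, we may assume that each $\lambda_i(\theta)$ varies by at most $\delta$ on $\Theta$. Let $\lambda_i^-$ be its minimum, and put $\Lambda(w)=h\sum_s\lambda^-_{w_s}$. For $n\geq0$ define
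\[
r_n=\Bigl(1+\frac{\delta}{16}\Bigr)^n\,\frac\delta4\ln\frac1h,\qquad d_n=r_{n+1}-r_n=\frac{\delta r_n}{16},\qquad \delta_n=\delta\Bigl(2-\frac1{n+1}\Bigr).
\]
Give each block word the weights
\[
\omega_n(w)=h^{(1+\delta)k(w)}\exp\bigl((1-\delta)\Lambda(w)-\delta_nm(w)\bigr).
\]
They decrease with $n$. Since $k(uv)\geq k(u)+k(v)$ and $\delta_{n+1}-\delta_n\geq\delta/(n+2)^2$, they satisfy
\begin{equation}
\label{e:weights}
\omega_n(uv)\leq\omega_n(u)\,\omega_n(v),\qquad m(w)^2\,\omega_{n+1}(w)\leq C(n+2)^4\,\omega_n(w).
\end{equation}

For an interval $Q\subset\Theta$, a \emph{$Q$-profile} is a profile at some $\theta\in Q$. With sums over block words, including the empty one, and with $\sup\emptyset=0$, set
\begin{align*}
\Phi_n(Q)&=\sum_w\omega_n(w)\,\sup\bigl\{e^{-(1-\delta)D(y)}:\ y\text{ is an $r_n$-flat $Q$-profile of }w\bigr\},\\
\pi_n(Q)&=\sum\bigl\{\omega_{n+1}(w):\ \text{some $Q$-profile of $w$ is an $r_n$-peak}\bigr\}.
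\end{align*}
Both quantities increase with $Q$. We shall keep $\Phi_n$ bounded by discarding the intervals on which $\pi_n$ is too large.

\medskip\noindent\emph{Step 1: the first scale.} We show that $\Phi_0(\Theta)\leq F$, with $F$ independent of $h$.

Let $y$ be an $r_0$-flat profile of $w$, and let $Y$ record the same logarithmic norms after every letter. Rounding indices down to block boundaries shows that $Y$ is $(r_0+2L)$-flat and that $D(Y)\leq D(y)+2L$.

On a run of subsystem $i$ with duration $t$, the value of $D$ is at least $\lambda_i^-t-C$. This is trivial if $\lambda_i^-=0$. Otherwise the eigenvectors are real and uniformly independent on $\Theta$. Then $Y$ differs on the run by a bounded amount from a function $s\mapsto\max\{a+\lambda_is,\ a'-\lambda_is\}$ of time, where one of $a,a'$ may be $-\infty$, and the claim follows.

Cutting $Y$ at the switches and applying Lemma \ref{l:cut}(i), we obtain
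\[
\Lambda(w)-D(y)\leq C+k(w)(2r_0+C).
\]
There are at most $N^{k+1}(mn_0)^k/k!$ words with $m$ blocks and $k$ switches. Summing over $k$ gives
\[
\Phi_0(\Theta)\leq Ne^C\sum_{m\geq0}\exp\Bigl(m\bigl(Nn_0h^{1+\delta}e^{2r_0+C}-\delta\bigr)\Bigr).
\]
Since $n_0h^{1+\delta}e^{2r_0}\leq2h^{\delta/2}$, the right side is bounded for small $h$.

\medskip\noindent\emph{Step 2: passing to the next scale.} Apply Lemma \ref{l:cut}(ii), with $r=r_n$, to an $r_{n+1}$-flat $Q$-profile. All its pieces are $Q$-profiles. By \eqref{e:weights} and $\omega_{n+1}\leq\omega_n$,
\[
\Phi_{n+1}(Q)\leq\Phi_n(Q)\sum_{l\geq0}\bigl(e^{4d_n}\pi_n(Q)\Phi_n(Q)\bigr)^l .
\]
Hence, whenever the right side below is positive,
\begin{equation}
\label{e:recPhi}
\frac1{\Phi_{n+1}(Q)}\geq\frac1{\Phi_n(Q)}-e^{\delta r_n/4}\,\pi_n(Q).
\end{equation}

The \emph{cells of level $n$} are the dyadic subintervals of $\Theta$ whose length lies in $(e^{-2r_n}/2,\,e^{-2r_n}]$. They form nested partitions. Call a cell $Q$ of level $n$ \emph{good} if its ancestors of levels $0,\dots,n-1$ are good and
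\[
\pi_n(Q)\leq e^{-\delta r_n/2}.
\]
For small $h$ we have $\sum_ne^{-\delta r_n/4}\leq1/(2F)$. Applying \eqref{e:recPhi} along the ancestors gives
\begin{equation}
\label{e:good}
\Phi_{n+1}(Q)\leq2F\qquad\text{for every good cell $Q$ of level $n$.}
\end{equation}

\medskip\noindent\emph{Step 3: few cells are discarded.} Let $S_n$ be the sum of $\pi_n(Q)$ over the cells of level $n$ whose ancestors are good. We claim that
\begin{equation}
\label{e:Sn}
S_n\leq e^{(2-\delta)r_n}.
\end{equation}
By Lemma \ref{l:cover}, a word $w$ contributes to $\pi_n(Q)$ for at most $Cm(w)^2$ cells $Q$ of level $n$.

An $r_0$-peak splits at its top into two $r_0$-flat pieces, each with $D\leq r_0+L$. Thus \eqref{e:weights} and Step 1 give $S_0\leq CF^2e^{2(1-\delta)r_0}$. This proves \eqref{e:Sn} for $n=0$ and small $h$.

Next let $Q$ be a good cell of level $n$, and let $y$ be a $Q$-profile that is an $r_{n+1}$-peak. On each side of its top, cut at the nearest index where $y\leq\max y-r_n$. The middle piece is an $r_n$-peak. The two outer pieces are $r_{n+1}$-flat and have $D\leq d_n+L$. Summing over the cells $Q'\subset Q$ of level $n+1$, and using \eqref{e:weights},
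\[
\sum_{Q'}\pi_{n+1}(Q')\leq C(n+3)^4\,e^{2(1-\delta)d_n}\,\Phi_{n+1}(Q)^2\,\pi_n(Q).
\]
For small $h$ we have $4F^2C(n+3)^4\leq e^{\delta d_n}$ for all $n$ at once. By \eqref{e:good}, therefore, $S_{n+1}\leq e^{(2-\delta)d_n}S_n$. This proves \eqref{e:Sn}.

Consequently, at most $e^{(2-\delta/2)r_n}$ cells of level $n$ have good ancestors without being good. Over all levels, their total length is at most
\[
\sum_{n\geq0}e^{-\delta r_n/2}\leq2e^{-\delta r_0/2}=2h^{\delta^2/8}.
\]

\medskip\noindent\emph{Step 4: the spectral radius.} Let $\theta$ lie in a good cell at every level. Any profile $y$ of a block word $u$ at $\theta$ is $r_n$-flat for large $n$. By \eqref{e:good}, together with $\delta_n\leq2\delta$ and $m(u)\leq T(u)$,
\begin{equation}
\label{e:profile}
(1-\delta)\bigl(\Lambda(u)-D(y)\bigr)\leq(1+\delta)k(u)\ln\frac1h+2\delta T(u)+\ln(2F).
\end{equation}

Let $w$ be any nonempty word, and take $u=w^{qn_0}$. This is a block word with $k(u)\leq qn_0k^\circ(w)$. If $B_w$ has real eigenvalues, start the profile from an eigenvector whose eigenvalue has modulus $\rho(B_w)\geq1$. Otherwise all integer powers of $B_w$ are bounded, and any starting vector will do. In both cases the profile is bounded below independently of $q$, and
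\[
D(y)=qn_0\ln\rho(B_w)+O(1)\qquad\text{as }q\to\infty .
\]
Divide \eqref{e:profile} by $qn_0$ and let $q\to\infty$. Since $\Lambda(w)\geq\alpha(w)-\tau(w)-\delta T(w)$, we get
\[
\ln\rho(A_w)\geq\alpha(w)-\Bigl(\delta+\frac{2\delta}{1-\delta}\Bigr)T(w)-\frac{1+\delta}{1-\delta}\,k^\circ(w)\ln\frac1h .
\]
For $\delta$ small in terms of $\varepsilon$, this implies \eqref{e:lower}. \qed

\subsection{Proof of Proposition \ref{p:upper}}
\label{ss:upper}
Fix $\delta\in(0,1/2)$ and an integer $K\geq4$, to be chosen at the end. Constants may depend on both. Let $\lambda_+=\max\Theta$.

Use an eigenbasis $e_1,e_2$ of $M_i$, in which its traceless part is $\operatorname{diag}(\lambda,-\lambda)$. Describe directions by $z=x_1/x_2$. Running subsystem $i$ for time $t$ multiplies $z$ by $e^{2\lambda t}$. Neither the basis nor the other subsystems depend on $\lambda$.

\medskip\noindent\emph{Step 1: the building blocks.} Let $j\neq i$ be a neighbour of $i$. Since $e_2$ is not an eigenvector of $M_j$, we may choose the sign of $e_1$ so that subsystem $j$ has $\dot z<0$ near $z=0$. Let $\Psi_t$ be its flow on directions, and put $\zeta(t)=\Psi_{-t}(0)$. For a small $t_0>0$, both $\zeta$ and $\zeta'$ are positive on $[t_0,2t_0]$. The function $\xi\mapsto\Psi_t(\zeta(t)e^\xi)$ vanishes at $0$ and has positive derivative there. Hence, uniformly in $t\in[t_0,2t_0]$ and for small $\xi>0$,
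\begin{equation}
\label{e:pulse}
\Psi_t(\zeta(t)e^\xi)\asymp\xi,\qquad \partial_\xi\ln\Psi_t(\zeta(t)e^\xi)\asymp1/\xi .
\end{equation}

Consider the closed arc from $z=\infty$ to $z=0$, traversed in the sense in which the family rotates. Subsystem $i$ never moves a point of this arc in that sense. So at each point of the arc, and slightly beyond its end, some other subsystem does. By compactness, every direction near $z=0$ can be reached from $z=\infty$ by finitely many runs of subsystems other than $i$.

Take $t_0$ so small that $e^{-2}\zeta(t_0)$ is such a direction. Round the durations of the runs to multiples of $h$. Insert a bounded number of single letters so that the resulting word $u$ makes $i\,u\,i$ a walk on $G$. The number of runs in $u$ is at most some $k_0$ independent of $h$, $\delta$ and $K$. For small $h$, the word $u$ sends $z=\infty$ to $e^{y_0(\lambda)}$, where
\begin{equation}
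\label{e:y0}
\ln\zeta(t_0)-3\leq y_0\leq\ln\zeta(t_0)-1,\qquad \abs{y_0'}\leq Ch .
\end{equation}
Here and below, primes on $y_q$ and $\xi_q$ denote derivatives in $\lambda$.

After $u$ we apply $K$ \emph{stages}. Stage $q$ is the word $i^{n_q}j^{m_q}$, where $n_q\geq1$ and $m_q$ belongs to
\[
\mathcal M=\{m\in\N:\ t_0\leq hm\leq2t_0\}.
\]
With $b_m=\ln\zeta(hm)$, it changes the logarithm of $z$ from $y_{q-1}$ to $y_q$ according to
\[
\xi_q=y_{q-1}+2\lambda hn_q-b_{m_q},\qquad y_q=\ln\Psi_{hm_q}\bigl(\zeta(hm_q)e^{\xi_q}\bigr).
\]
Put $\eta_1=\eta_2=6\lambda_+h$, and $\eta_q=\eta:=h^{2-\delta}$ for $q\geq3$. A list of stages is \emph{valid at $\lambda$} if $\xi_q\in[\eta_q,2\eta_q]$ for each of them.

Let $P_0=1$ and $P_q=(\eta_1\cdots\eta_q)^{-1}$. For a valid list, \eqref{e:pulse} and \eqref{e:y0} give $hn_1\asymp1$ and
\begin{equation}
\label{e:valid}
y_q=\ln\eta_q+O(1),\qquad 2\lambda hn_{q+1}=\ln\frac1{\eta_q}+O(1),\qquad \xi_q'\asymp P_{q-1},\qquad y_q'\asymp P_q
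\end{equation}
for $q\geq1$. The last two estimates follow by induction from $\xi_q'=y_{q-1}'+2hn_q$ and $y_q'\asymp\xi_q'/\eta_q$.

\medskip\noindent\emph{Step 2: most errors can be corrected.} For $\mu\in\Theta$ let $\mathcal G_\mu$ be the set of $y\in\R$ such that
\[
y+2\mu hn-b_m\in\bigl[\tfrac{13}9\eta,\tfrac{14}9\eta\bigr]\qquad\text{for some }n\in\Z,\ m\in\mathcal M .
\]
This set has period $2\mu h$. Let $\beta(\mu)$ be the density of its complement. We claim that
\begin{equation}
\label{e:beta}
\int_\Theta\beta(\mu)\,d\mu\leq Ch^\delta .
\end{equation}

Put $a=1/(2\mu)$, $\kappa=\eta/(18\lambda_+h)\asymp h^{1-\delta}$ and $H=\#\mathcal M\asymp1/h$. For $s\in\R/\Z$ let
\[
X_a(s)=\#\{m\in\mathcal M:\ s-ab_m/h\in[0,\kappa]+\Z\}.
\]
If $y\notin\mathcal G_\mu$, then $X_a$ vanishes at $s=(y-13\eta/9)/(2\mu h)$. The mean of $X_a$ is $H\kappa$, so Chebyshev's inequality gives $\beta(\mu)\leq\operatorname{Var}X_a/(H\kappa)^2$.

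Let $\Gamma$ be the autocorrelation of the indicator of $[0,\kappa]$ on $\R/\Z$. It is nonnegative, has mean $\kappa^2$, and satisfies $\Gamma(0)=\kappa$. Moreover,
\[
\operatorname{Var}X_a=\sum_{m,m'}\Bigl(\Gamma\bigl(a(b_m-b_{m'})/h\bigr)-\kappa^2\Bigr).
\]
For $d\neq0$, the integral of $\Gamma(ad)-\kappa^2$ over any interval of values of $a$ is at most $\kappa^2/\abs d$, because full periods contribute zero. Since $\abs{b_m-b_{m'}}/h\geq c\abs{m-m'}$, it follows that
\[
\int\operatorname{Var}X_a\,da\leq CH\kappa+C\kappa^2H\ln H .
\]
Dividing by $(H\kappa)^2$ gives the bound $Ch^\delta+Ch\ln(1/h)$. The change of variable from $a$ to $\mu$ has bounded derivative, so \eqref{e:beta} follows.

\medskip\noindent\emph{Step 3: selecting the stages.} The error $y_q$ and the set $\mathcal G_\lambda$ depend on the same parameter. We separate them by using the fact that $y_q$ varies much faster.

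Let $\Theta$ be the only cell of level $0$. For $1\leq q\leq K$, partition $\Theta$ into nested dyadic cells of level $q$, whose common length is within a factor two of $1/(P_q\ln(1/h))$. Call a cell of level $q$ \emph{successful} if one list of $q$ stages is valid throughout it. The cell of level $0$ is successful.

Let $Q$ be a successful cell of level $q<K$, and fix its list. Suppose that $\lambda\in Q$, $n\in\Z$ and $m\in\mathcal M$ satisfy
\begin{equation}
\label{e:middle}
y_q(\lambda)+2\lambda hn-b_m\in\bigl[\tfrac43\eta_{q+1},\tfrac53\eta_{q+1}\bigr].
\end{equation}
Then $n\geq1$, because $y_q<b_m$. By \eqref{e:y0} and \eqref{e:valid}, the left side of \eqref{e:middle} has derivative $O(P_q)$ on $Q$. On the cell of level $q+1$ containing $\lambda$, it therefore varies by at most $C\eta_{q+1}/\ln(1/h)\leq\eta_{q+1}/3$. So that cell is successful.

For $q=0$ and $q=1$, condition \eqref{e:middle} can be met at every $\lambda$, since $2\lambda h\leq\eta_{q+1}/3$.

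Let $q\geq2$, and take any $\mu\in Q$. Suppose that $\lambda\in Q$ and $y_q(\lambda)\in\mathcal G_\mu$. The corresponding $n$ satisfies $h\abs n\leq C\ln(1/h)$, so
\[
2h\abs n\abs{\lambda-\mu}\leq C/P_q\leq Ch^2\leq\eta/9 .
\]
Hence \eqref{e:middle} holds at $\lambda$. Since $y_q'\asymp P_q$ on $Q$, the remaining $\lambda\in Q$ form a set of measure at most
\[
\frac{C}{P_q}\,\beta(\mu)\bigl(\abs{y_q(Q)}+2\mu h\bigr)\leq C\beta(\mu)\abs Q .
\]
Averaging over $\mu\in Q$ bounds this measure by $C\int_Q\beta$.

Now sum over the successful cells and over $q$, and use \eqref{e:beta}. Every $\lambda\in\Theta$ outside a set of measure $Ch^\delta$ has a valid list of $K$ stages.

\medskip\noindent\emph{Step 4: the walk.} For such a $\lambda$ put $n_*=n_1+\dots+n_K$ and
\[
v=u\,i^{n_1}j^{m_1}\cdots i^{n_K}j^{m_K},\qquad w=i^{n_*}\,v .
\]
The word $u$ and the runs $j^{m_q}$ have bounded total duration, so $\norm{B_v}\leq Ce^{\lambda hn_*}$.

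Follow the vector $e_1$ through $v$. During each run $i^{n_q}$ its direction satisfies $0<z\leq C$. Its norm is then comparable to its second coordinate, which is multiplied by $e^{-\lambda hn_q}$. Hence $\norm{B_ve_1}\leq Ce^{-\lambda hn_*}$. It follows that both
\[
B_we_1=e^{\lambda hn_*}B_ve_1\qquad\text{and}\qquad B_we_2=e^{-\lambda hn_*}B_ve_2
\]
are bounded. Since $\tau(w)=\tau_iT(w)+O(1)$, this proves the first inequality in \eqref{e:upper}.

Finally, $k(w)+1\leq2K+k_0+1$, while \eqref{e:valid} gives
\[
(K-3)(2-\delta)\ln\frac1h-C\leq2\lambda hn_*\leq\lambda T(w)\leq C\ln\frac1h .
\]
Choose $\delta$ and $K$ so that $2K+k_0+1<(1+\varepsilon)(K-3)(2-\delta)$. Then the rest of \eqref{e:upper} holds for small $h$. \qed

\subsection{Proofs of Theorems \ref{t:rate} and \ref{t:trade}}
In almost every family, each subsystem has distinct eigenvalues and no two subsystems share a real eigenvector. We consider only such families.

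On each line in the direction $(J,\dots,J)$, apply Proposition \ref{p:lower} and the Borel--Cantelli lemma. Do the same with Proposition \ref{p:upper} on each ray obtained by rescaling the traceless part of one $M_i$; this rescaling preserves the hypotheses of that proposition. Countably many intervals $\Theta$ and values of $\varepsilon$ suffice. By Fubini's theorem, almost every rotating family has the following property. For every $\varepsilon>0$ and all large $n$, with $h=h_n$, inequality \eqref{e:lower} holds, and each $i$ with $\lambda_i>0$ has a walk $w^{(i)}$ satisfying \eqref{e:upper} with a constant independent of $n$. Fix such a family.

\begin{proof}[Proof of Theorem \ref{t:trade}]
Let $g(I)$ denote the asserted limit. Apply \eqref{e:det} and \eqref{e:lower} to the initial words of a signal, using $\norm{A_w}\geq\rho(A_w)$ and $k^\circ\leq k+1$. This gives
\[
\chi(h_n,I)\geq g(I)-\varepsilon(1+I)\qquad\text{for all large }n .
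\]

For the opposite bound, let $p\in\Delta$ attain $g(I)$. Choose $\varphi\in[0,1]$ such that
\[
\varphi\sum_ip_i\lambda_i=\min\Bigl\{\sum_ip_i\lambda_i,\ \frac{I}{1+2\varepsilon}\Bigr\}=:I'.
\]
Let $S\geq1$ be a large constant and put $T=S\ln(1/h)$. We build a closed walk $W$ by treating each $i$ in turn. If $\lambda_i>0$, take $q_i=\lfloor\varphi p_iT/T(w^{(i)})\rfloor$ copies of $w^{(i)}$; otherwise take none. Then run subsystem $i$ for the rest of the time $p_iT$, rounded up to a multiple of $h$. Join these pieces, and close the walk, with a bounded number of single letters.

We have $q_i\leq CS$, $T(W)=T+O(h)$ and $\norm{e^{tM_i}}\leq Ce^{\alpha_it}$. So \eqref{e:upper} gives, with $C$ independent of $S$,
\[
\ln\norm{A_W}\leq T(p\cdot\alpha-I')+C\ln\frac1h+CS,\qquad k^\circ(W)\leq(1+\varepsilon)I'S+C .
\]
Take $S$ large and then $n$ large. The signal that repeats $W$ has switching rate at most $I/\ln(1/h)$. Its growth rate is at most
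\[
\frac{\ln\norm{A_W}}{T(W)}\leq p\cdot\alpha-I'+\varepsilon=\max\Bigl\{p\cdot\tau,\ p\cdot\alpha-\frac{I}{1+2\varepsilon}\Bigr\}+\varepsilon .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
(i) Let $\sigma$ give ISS with $h=h_n$ and $n$ large, and let $\nu=\liminf_tN_\sigma(t)/(ht)$. Choose times along which this lower limit is attained and the fractions of time spent in the subsystems converge to some $p\in\Delta$. The transition matrices are bounded. Hence \eqref{e:det} gives $p\cdot\tau\leq0$, and \eqref{e:lower} gives
\[
(1+\varepsilon)\,\nu\ln\frac1h\geq p\cdot\alpha-\varepsilon\geq R-\varepsilon .
\]

Conversely, let $I>R$. Move a minimizer of the linear program slightly towards a vertex with $\tau_i<0$. This produces $p\in\Delta$ with $p\cdot\tau<0$ and $p\cdot\alpha<I$, so $g(I)<0$. By Theorem \ref{t:trade}, for all large $n$ some admissible periodic signal has negative growth rate and switching rate at most $I/\ln(1/h_n)$. This signal gives ISS.

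(ii) Now let the family be non-rotating. The angular velocities $x\wedge M_ix/\norm x^2$ are all nonnegative at some direction $z_1$, and all nonpositive at some direction $z_2$. Their zeros are simple, and no two of them have a common zero. After moving $z_1$ and $z_2$ slightly, we may therefore assume that all these inequalities are strict.

The closed counterclockwise arc from $z_1$ to $z_2$ in the projective line is then forward invariant under every subsystem. Each angular velocity has exactly one zero in this arc. That zero is attracting, so it is the dominant eigendirection, and the other eigendirection lies outside the arc. Consequently,
\[
\norm{e^{tM_i}x}\geq e^{\alpha_it-C}\norm x
\]
for all $t\geq0$ and all $x$ with direction in the arc. It follows that $\ln\norm{A_w}\geq\alpha(w)-C(k(w)+1)$ for every word and every $h$. Therefore $\nu(h)\geq\min_i\alpha_i/C>0$.
\end{proof}

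\end{document}
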